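# Tuning-Free Importance Sampling with Optimal Tails and Subgaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) underlies most off-policy methods, but its weights are often heavy-tailed. Metelli, Russo, and Restelli proved that a harmonic correction of the weights is subgaussian and differentiable, once it is tuned to the confidence level and to a divergence. In this paper, we identify the best tails compatible with a small typical error, and we attain them without tuning. We first derive anticoncentration bounds for all estimators whose typical error is of the order guaranteed by vanilla IS. Then, we average the harmonic correction over its parameter. At every sample size and confidence level, the resulting weights: (i) concentrate with the optimal leading constant for every moment order in $(1,2]$; (ii) match the lower bound of each heavy-tailed instance up to a term of on-policy size; (iii) concentrate uniformly over function classes, with the same constant. Finally, we prove that the gradient of the estimator is itself subgaussian, with no dependence on the dimension.

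## 1 Introduction

Decision systems accumulate logs under one *behavioral* policy, and these logs are later used to assess or optimize a *target* policy. The two tasks are called off-policy evaluation and off-policy learning. Both rely on importance sampling, which reweights each observation by the density ratio $\omega$ between the target distribution $P$ and the behavioral distribution $Q$.

When $\omega$ is heavy-tailed, the reweighted average concentrates only polynomially. Metelli, Russo, and Restelli [1] replace $\omega$ with $\omega/(1-\lambda+\lambda\omega)$. Let $I_\alpha=\mathbb E_Q[\omega^\alpha]$. Their main result [1, Theorem 5.1] bounds the one-sided error in estimating $\mathbb E_P[f]$, with probability $1-\delta$, by

$$\|f\|_\infty(2+\sqrt3)\left(\frac{2}{3(\alpha-1)^2}\right)^{1-\frac1\alpha} I_\alpha^{\frac1\alpha}\left(\frac{\log(1/\delta)}{n}\right)^{1-\frac1\alpha},\qquad \alpha\in(1,2]. \tag{1}$$

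The parameter $\lambda$ depends on $\delta$, $\alpha$, and $I_\alpha$. Logarithmic smoothing [2] and robust mean estimators [3, 4, 5] have better constants, but they too are tuned to a single $\delta$.

A guarantee at one confidence level is not enough to judge an estimator. Tuning to a small $\delta$ introduces a bias that is paid on every run, including the typical ones. It is natural to ask how light the tails can be when the typical error is preserved. For learning, there is a second question: a differentiable estimator is useful only if its gradient is close to the true one.

In this paper, we address both questions. After fixing notation (Section 2), we prove two lower bounds on the tails, one for the worst case and one for a given instance (Section 3). We define a correction with no parameters (Section 4), and we show that it meets these bounds (Section 5). The main tool is a comparison between a random thinning of the data and a Poisson sample. We then prove concentration of the gradient (Section 6) and review the literature (Section 7). All proofs are in Appendix A.

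## 2 Preliminaries

**Probability** For a finite measure $\nu$, we write $\nu f=\int f\,\mathrm d\nu$. The Dirac mass at $y$ is $\delta_y$. Given $\delta\in(0,1)$, we set

$$\ell=\log\tfrac1\delta,\qquad L_\delta=\ell+\tfrac32\log(2\ell+4)+2 .$$

Thus $L_\delta/\ell\to1$ as $\delta\to0$. We use the convex functions $\phi(u)=u\log u-u+1$ and $\psi(z)=e^{-z}-1+z$, which satisfy

$$\phi(e^{-z})+\psi(z)=z(1-e^{-z}). \tag{2}$$

**Importance Sampling** An *instance* consists of probability measures $P\ll Q$ on $\mathcal Y$ and a measurable $f:\mathcal Y\to[0,1]$. Other bounded functions are handled by an affine change. Let $\omega=\mathrm dP/\mathrm dQ$ and $I_\alpha=I_\alpha(P\|Q)=\mathbb E_Q[\omega^\alpha]$. Given i.i.d. samples $y_1,\dots,y_n\sim Q$, with $\omega_i=\omega(y_i)$, the goal is to estimate $\mu=Pf$. An *estimator* is a measurable function of $(\omega_i,f(y_i))_{i\in[n]}$.

**Tail Radius** For a countable class $\mathcal F$ of $[0,1]$-valued functions and $x>0$, define

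$$r_{\mathcal F}(x)=\inf_{t>0}\frac{x+\sup_{f\in\mathcal F}\mathbb E_Q[\psi(t\omega f)]}{t},\qquad c_\alpha=\sup_{0<u<1}\frac{1-u}{\phi(u)^{1-1/\alpha}} .$$

We write $r_f$ when $\mathcal F=\{f\}$. Let $\sigma_\alpha(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_Q[(\omega f)^\alpha]^{1/\alpha}$, which is at most $I_\alpha^{1/\alpha}$.

**Lemma 2.1.** *For every $\alpha\in(1,2]$, we have $1\le c_\alpha\le c_2=\sqrt2$ and $r_{\mathcal F}(x)\le c_\alpha\sigma_\alpha(\mathcal F)\,x^{1-1/\alpha}$. If $\mathbb E_Q[(\omega f)^2]=\infty$, then $r_f(x)/\sqrt x\to\infty$ as $x\to0$.*

## 3 Anticoncentration of Accurate Estimators

In this section, we show that a mild requirement on the typical error already limits the tails.

**Definition 3.1.** *An estimator $T$ is* $C$-accurate *if $\mathbb P\big(|T-\mu|\le C\sqrt{I_2/n}\big)\ge1/2$ on every instance.*

Vanilla IS is $\sqrt2$-accurate by Chebyshev's inequality. Any estimator that satisfies a bound like (1) with $\alpha=2$ at all confidence levels is also accurate. In the next two results, $C$ is arbitrary and $T$ may be designed with knowledge of $\alpha$ and $\delta$.

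**Theorem 3.1.** *For every $\alpha\in(1,2]$, $0<c<c_\alpha$, and $C>0$, there is $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $n\ge\ell_0\ell$, there is an instance on which every $C$-accurate estimator $T$ satisfies, with probability larger than $\delta$,*

$$\mu-T>c\,I_\alpha^{1/\alpha}(\ell/n)^{1-1/\alpha}.$$

The second result concerns a given instance, in which large weights can occur together with small values of $f$:

$$\mathbb E_Q\big[e^{\tau\omega}\mathbb 1\{f\le\eta\}\big]=\infty\qquad\text{for all }\tau,\eta>0. \tag{H}$$

For example, the synthetic Gaussian problem of [1, Section 8.1.1] satisfies (H), once its function is rescaled to $[0,1]$.

**Theorem 3.2.** *Fix an instance satisfying (H). Let $x>0$, $C>0$, and $0<\epsilon<r_f(x)-\sqrt{2x}$. For all sufficiently large $n$, every $C$-accurate estimator $T$ satisfies*

$$\mathbb P(\mu-T>\epsilon)>e^{-nx}.$$

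At level $\delta=e^{-nx}$, the subtracted term equals $\sqrt{2\ell/n}$. It has the size of an on-policy error and does not depend on the weights.

## 4 Averaged Harmonic Correction of Importance Sampling

We now construct weights that meet these bounds. Up to a constant factor and a change of parameter, the correction of [1] is $\omega/(1+\lambda\omega)$ with $\lambda\ge0$. Instead of selecting $\lambda$, we integrate it out.

**Definition 4.1.** *Let*

$$W(\lambda)=e^{-n\lambda}\prod_{i\in[n]}(1+\lambda\omega_i),\qquad Z=n\int_0^\infty W(\lambda)\,\mathrm d\lambda .$$

*Write $\langle\cdot\rangle$ for the average over $\lambda$ under the density $\rho=nW/Z$. The* averaged harmonic weights *and the corresponding estimators are*

$$\widehat\omega_i=\left\langle\frac{\omega_i}{1+\lambda\omega_i}\right\rangle+\frac1Z,\qquad \widehat P=\frac1n\sum_{i\in[n]}\widehat\omega_i\,\delta_{y_i},\qquad \widehat\mu=\widehat Pf .$$

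The weights depend only on $\omega_1,\dots,\omega_n$. Each integrand is $e^{-n\lambda}$ times a polynomial of degree at most $n$. Hence Gauss–Laguerre quadrature with $\lceil(n+1)/2\rceil$ nodes gives all weights exactly in $O(n^2)$ arithmetic operations.

**Lemma 4.1.** *The weights $\widehat\omega_i$ satisfy the following properties:*

*(i) they are positive and have average one, so $\widehat P$ is a probability measure;*

*(ii) they are rational functions of $(\omega_1,\dots,\omega_n)\in[0,\infty)^n$ with denominator $Z\ge1$, so they are smooth;*

*(iii) they all equal one when $P=Q$.*

## 5 Optimal Concentration without Tuning

In this section, we analyze $\widehat P$. Every weight depends on the whole sample, so Bernstein's inequality does not apply directly. We instead read the correction as a random deletion of samples.

**Comparison with a Poisson Sample** Given the data, draw $\lambda\sim\rho$. Then put each index $i$ in a set $R$, independently, with probability $\lambda\omega_i/(1+\lambda\omega_i)$. Define

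$$\nu^R=\frac1n\sum_{i\notin R}\omega_i\delta_{y_i},\qquad \nu_\lambda=\frac1n\sum_{i\in[n]}\frac{\omega_i}{1+\lambda\omega_i}\delta_{y_i}.$$

The measure $\nu_\lambda$ is the mean of $\nu^R$ given the data and $\lambda$, and $\widehat P\ge\langle\nu_\lambda\rangle$. We compare $\nu^R$ with vanilla IS on a sample of Poisson size,

$$\Pi=\frac1n\sum_{i=1}^N\omega(y_i')\,\delta_{y_i'},$$

where $N\sim\mathrm{Poisson}(n)$ and $y_1',y_2',\ldots\sim Q$ are independent.

**Lemma 5.1.** *Let $\Phi\ge0$ be a measurable function of a finite measure, with $\Phi(\nu)\le\Phi(\nu')$ whenever $\nu\ge\nu'$. For every integer $m\ge2$, with $m'=m/(m-1)$,*

$$\mathbb E[\Phi(\nu^R)]^{m'}\le e\,(2m)^{3/2}\;\mathbb E\big[\Phi(\Pi)^{m'}\big].$$

The constant does not depend on $n$, $P$, or $Q$. Thus the deletion hardly worsens underestimation, which is the light-tailed side of vanilla IS. Since $\widehat P$ has mass one, overestimating $Pf$ is the same as underestimating $P(1-f)$. The lemma therefore controls the heavy-tailed side too.

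**Concentration Inequality** Let $\mathfrak C_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}(Pf-\Pi f)$, which is zero for a single function. The following is our main result.

**Theorem 5.1.** *Let $P\ll Q$, $n\ge1$, and $\delta\in(0,1)$. For every countable class $\mathcal F$ of measurable $[0,1]$-valued functions, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big(Pf-\widehat Pf\big)\le\mathfrak C_n(\mathcal F)+r_{\mathcal F}\!\left(\frac{L_\delta}{n}\right). \tag{3}$$

*In particular, for a single function, with probability at least $1-\delta$,*

$$\mu-\widehat\mu\le r_f\!\left(\frac{L_\delta}{n}\right)\le\inf_{\alpha\in(1,2]}c_\alpha\,I_\alpha^{1/\alpha}\left(\frac{L_\delta}{n}\right)^{1-1/\alpha}. \tag{4}$$

*The same bounds hold for the opposite deviations, with $1-f$ in place of $f$.*

Unlike (1), these bounds hold for one estimator at every $\delta$, $\alpha$, and $I_\alpha$. The leading constant falls from $3.05$ to $\sqrt2$ at $\alpha=2$, and from about $5.18$ to $1.03$ at $\alpha=3/2$.

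For $\delta\le0.1$ we have $L_\delta\le3.3\,\ell$, so (4) is below (1) for every $\alpha$ and $n$ when $\|f\|_\infty=1$. Applying (1) to $f-1/2$ halves its constant. The halved constant still exceeds $c_\alpha$, although near $\alpha=2$ our gain then appears only at very small $\delta$.

**Optimality** Taking $\delta=1/4$ on each side shows that $\widehat\mu$ is $4$-accurate. By Theorem 3.1, $c_\alpha$ is therefore the exact optimal leading constant among accurate estimators, for every $\alpha$.

The radius is also nearly optimal on each instance satisfying (H). At level $\delta=e^{-nx}$, the first bound in (4) tends to $r_f(x)$ as $n\to\infty$, because $r_f(x)\le r_f(x')\le(x'/x)r_f(x)$ for $x'\ge x$. By Theorem 3.2, no accurate estimator achieves a radius below $r_f(x)-\sqrt{2x}$. When $\omega f$ has infinite variance, Lemma 2.1 shows that the ratio of these two radii tends to one as $x\to0$.

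**Uniform Bounds** For $\alpha=2$, the right side of (3) is at most $\mathfrak C_n(\mathcal F)+\sigma_2(\mathcal F)\sqrt{2L_\delta/n}$. This has the form and the leading constants of Gaussian concentration for suprema. One consequence is a bound on the whole reward distribution.

**Corollary 5.1.** *For every measurable $g:\mathcal Y\to\mathbb R$, with probability at least $1-2\delta$,*

$$\sup_{\tau\in\mathbb R}\big|\widehat P(g\le\tau)-P(g\le\tau)\big|\le\big(2+\sqrt{2L_\delta}\big)\sqrt{I_2/n}.$$

## 6 Concentration of the Gradient

Let the target $P=P_\theta$ have a positive density $p_\theta$ that is differentiable in $\theta\in\mathbb R^d$. Fix $\theta$, and assume that the score $s=\nabla_\theta\log p_\theta$ satisfies $\|s\|_2\le G$. Assume also the usual identities $Ps=0$ and $\nabla_\theta\mu=P(fs)$. We differentiate $\widehat\mu$ through all of its dependence on $\theta$, including that of $\rho$ and $Z$.

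**Theorem 6.1.** *There is a data-dependent function $b:[0,\infty)\to[0,1]$ such that*

$$\nabla_\theta\widehat\mu=\left\langle\frac1n\sum_{i\in[n]}\frac{\omega_i}{(1+\lambda\omega_i)^2}\big(f(y_i)-b(\lambda)\big)s(y_i)\right\rangle. \tag{5}$$

*Hence $\|\nabla_\theta\widehat\mu\|_2\le G$ for every sample. Moreover, for every $n\ge1$, $\alpha\in(1,2]$, and $\delta\in(0,1)$, with probability at least $1-3\delta$,*

$$\|\nabla_\theta\widehat\mu-\nabla_\theta\mu\|_2\le15\,G\,I_\alpha^{1/\alpha}(L_\delta/n)^{1-1/\alpha}.$$

Equation (5) is a policy gradient with an automatically chosen baseline. In comparison, [1] bounds only the size of the gradient, by $1/(4\lambda)$ times that of the score. For their choice of $\lambda$ at $\alpha=2$, this factor grows like $\sqrt n$.

## 7 Related Works

The harmonic correction is due to [1]. Its data-driven version [1, Theorem 6.1] does not need $I_2$, but it needs $\delta$, a finite $I_3$, and a sample size of order at least $I_2^{12}$. Logarithmic smoothing [2] attains the constant $2$ with a parameter tuned to $\delta$ and to a second moment. The log-sum-exponential estimator [6] covers lower moments and is tuned similarly.

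In robust mean estimation, Catoni [3] and Lee and Valiant [4] obtain the sharp constant at a prescribed $\delta$ under finite variance. Van Parys and Zwart [5] settle the case of known lower moments. Applied to $\omega(f-1/2)$, the estimators of [3, 4] have leading constant $1/\sqrt2$, which is half of ours. Theorem 3.1 shows that an estimator in our sense can achieve this only by giving up accuracy. Preserving the typical error thus costs exactly a factor of two. For general finite-variance distributions, no estimator is subgaussian over a wide range of levels [7]. IS escapes this obstruction because $\omega\ge0$ has a known mean.

| Estimator | Tuned to | Leading constant |
|---|---|---|
| Vanilla IS | nothing | none (polynomial tails) |
| Harmonic [1, Thm. 5.1] | $\delta$, $I_2$ | $3.05$ ($1.52$ after centering) |
| Harmonic [1, Thm. 6.1] | $\delta$ | $3.46$ ($1.73$ after centering) |
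| Logarithmic smoothing [2] | $\delta$, second moment | $2$ |
| Lee–Valiant [4] | $\delta$ | $1/\sqrt2$ (not accurate uniformly in $\delta$) |
| **Averaged harmonic** | **nothing** | $\sqrt2$ **(optimal among accurate estimators)** |

Table 1: Coefficient of $\sqrt{I_2\log(1/\delta)/n}$ for $f$ with values in $[0,1]$.

Two earlier constructions are closest to ours. Empirical likelihood [8] uses $\mathbb E_Q[\omega]=1$ to select a harmonic correction by maximization, and it assigns the missing mass separately. The finite-sample result of [8] bounds the bias for bounded weights. Mixtures of products such as $W$ come from universal portfolios [9]. Ryu et al. [10] use them for variance-adaptive lower confidence bounds, which depend on $\delta$ and pay a $\log n$ term. Definition 4.1 combines these two ideas. Uniform bounds for off-policy distribution functions appear in [11], for bounded weights.

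The proofs also borrow classical tools. The change of measure in Lemma A.1 is Bahadur's [12]. The moment recursion behind Lemma 5.1 follows the idea of Kac's moment formula [13]. Lemma A.2 is a Poisson concentration inequality of the kind studied in [14], and we include a direct proof. We are not aware of earlier versions of Lemma 5.1 or Theorem 6.1, or of work showing that $c_\alpha$ and $r_f$ are optimal for IS.

## 8 Discussion and Conclusions

We have shown that averaging the harmonic correction removes all of its tuning and gives the best leading constant available to an accurate estimator. The same weights yield uniform bounds over function classes and a subgaussian gradient.

Some gaps remain. The instance-wise bounds differ by $\sqrt{2x}$, which matters when $P$ is close to $Q$. The lower bounds do not cover procedures that receive $I_\alpha$ as side information on each instance. We do not claim that the lower-order terms of $L_\delta$ or the constant in Theorem 6.1 are optimal, and we have not evaluated the estimator empirically.

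## References

[1] A. M. Metelli, A. Russo, M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. NeurIPS, 2021.

[2] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[4] J. C. H. Lee, P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. FOCS, 2021.

[5] B. P. G. van Parys, B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[6] A. Behnamnia et al. Log-sum-exponential estimator for off-policy evaluation and learning. arXiv:2506.06873, 2025.

[7] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

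[8] N. Karampatziakis, J. Langford, P. Mineiro. Empirical likelihood for contextual bandits. NeurIPS, 2020.

[9] T. M. Cover. Universal portfolios. Math. Finance, 1991.

[10] J. J. Ryu, J. Kwon, B. Koppe, K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. COLT, 2025.

[11] A. Huang, L. Leqi, Z. C. Lipton, K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. NeurIPS, 2021.

[12] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. Sankhyā, 1960.

[13] P. J. Fitzsimmons, J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. Stochastic Process. Appl., 1999.

[14] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probab. Theory Related Fields, 2000.

# Appendix

# A Proofs and Derivations

Throughout, $\gamma=1-1/\alpha\in(0,1/2]$.

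## A.1 Proofs of Section 2

**Proof of Lemma 2.1.** On $[0,1]$ we have $(1-u)^2/2\le\phi(u)\le1$, so $c_\alpha\le\sqrt2$. Letting $u\to1$ gives $c_2=\sqrt2$, and letting $u\to0$ gives $c_\alpha\ge1$.

We may assume that $\sigma=\sigma_\alpha(\mathcal F)$ is positive and finite. Put $U=e^{-t\omega f}$ and $v=\mathbb E_Q[\phi(U)]$. By (2), Hölder's inequality, and the definition of $c_\alpha$,

$$\mathbb E_Q[\psi(t\omega f)]=t\,\mathbb E_Q[\omega f(1-U)]-v\le t\sigma c_\alpha v^\gamma-v .$$

For $t=x^{1-\gamma}/(\gamma\sigma c_\alpha)$, the right side is maximal at $v=x$. This gives $r_{\mathcal F}(x)\le\sigma c_\alpha x^\gamma$.

Suppose that $\mathbb E_Q[(\omega f)^2]=\infty$. By Fatou's lemma, $\mathbb E_Q[\psi(t\omega f)]/t^2\to\infty$ as $t\to0$. Also, $\mathbb E_Q[\psi(t\omega f)]/t$ is nondecreasing. So for every $M$ there is $t_0>0$ such that this last ratio is at least $M\min\{t,t_0\}$. Hence $r_f(x)\ge\min\{2\sqrt{Mx},Mt_0\}$, which proves the last claim. ∎

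## A.2 Proofs of Section 3

**Lemma A.1.** *Let $Q'\ll Q$ be a probability measure with $\mathbb E_{Q'}[\omega]=1$, and let $\mathrm dP'=\omega\,\mathrm dQ'$. Put $k=\mathrm{KL}(Q'\|Q)$ and $v=\mathbb E_{Q'}[\log^2(\mathrm dQ'/\mathrm dQ)]<\infty$. Every $C$-accurate $T$ satisfies*

$$Q^n\Big(T\le P'f+C\sqrt{I_2(P'\|Q')/n}\Big)\ge\tfrac14e^{-nk-2\sqrt{nv}}.$$

*Proof.* The instance $(P',Q',f)$ has the same weight function $\omega$, so the event has $Q'^n$-probability at least $1/2$. By Chebyshev's inequality, $\log(\mathrm dQ'^n/\mathrm dQ^n)\le nk+2\sqrt{nv}$ with $Q'^n$-probability at least $3/4$. Changing measure on the intersection gives the claim. ∎

**Proof of Theorem 3.1.** Choose $u\in(0,1)$ with $c\,\phi(u)^\gamma<1-u$. For $M\ge2$, put $\eta=M^{-2}$ and

$$\kappa_M=(1-\eta)\,\phi\!\left(\frac{u}{1-\eta}\right)+\frac\eta M\,\phi\!\left(\frac{1-u}{\eta}\right).$$

Since $\kappa_M\to\phi(u)$ as $M\to\infty$, we can fix $M$ and $\kappa>\kappa_M$ such that

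$$\xi:=1-\eta-u-c\,(1+1/M)^{1/\alpha}\kappa^\gamma>0 .$$

Let $a=\kappa n/\ell$, which is large when $\ell_0$ is large. On $\mathcal Y=\{0,1,2\}$, take $\omega=(0,a,Ma)$ and $f=(0,1,0)$. Define

$$Q(1)=\frac{1-\eta}a,\quad Q(2)=\frac\eta{Ma},\qquad Q'(1)=\frac ua,\quad Q'(2)=\frac{1-u}{Ma},$$

with the remaining mass at $0$. Under both laws, $\omega$ has mean one. Moreover,

$$\mu=1-\eta,\qquad P'f=u,\qquad I_\alpha(P\|Q)\le a^{\alpha-1}(1+1/M),\qquad I_2(P'\|Q')\le Ma .$$

As $a\to\infty$, we have $k=\sum_yQ(y)\phi\big(Q'(y)/Q(y)\big)=\kappa_M/a+O(a^{-2})$ and $v=O(1/a)$. Since $n/a=\ell/\kappa$, a sufficiently large $\ell_0$ ensures

$$nk+2\sqrt{nv}+\log4<\ell,\qquad C\sqrt{Ma/n}=C\sqrt{M\kappa/\ell}<\xi .$$

By Lemma A.1, $T<u+\xi$ with probability larger than $\delta$. On this event,

$$\mu-T>c\,(1+1/M)^{1/\alpha}\kappa^\gamma\ge c\,I_\alpha^{1/\alpha}(\ell/n)^\gamma. \qquad∎$$

**Proof of Theorem 3.2.** We lower the mass where $\omega f$ is large, and then restore the mean of $\omega$ using very large weights.

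*Step 1: removing mass.* Let $U_t=e^{-t\omega f}$. Since $\psi(z)\le z$, we have $\mu\ge r_f(x)>0$. Thus $t\mapsto\mathbb E_Q[\phi(U_t)]$ increases strictly and continuously from zero.

If it reaches $x$ at some $t$, then (2) gives $P[f(1-U_t)]\ge r_f(x)$, and we decrease $t$ slightly. Otherwise, we take $t$ large and use $P[f(1-U_t)]\to\mu$. In both cases we obtain a function $U$ with values in $(0,1]$ such that

$$\mathbb E_Q[\phi(U)]<x,\qquad P[f(1-U)]>\epsilon+\sqrt{2x}.$$

*Step 2: normalizing.* Let $\bar u=\mathbb E_Q[U]$. Then $g=U+1-\bar u$ is a probability density with respect to $Q$. By Jensen's inequality, $(1-\bar u)^2/2\le\phi(\bar u)<x$. Consider

$$h(z)=\mathbb E_Q[(U+z)\log(U+z)]-(\bar u+z)\log(\bar u+z).$$

For $z>0$, its derivative is $\mathbb E_Q[\log(U+z)]-\log(\bar u+z)\le0$. Hence $h(1-\bar u)\le h(0)=\mathbb E_Q[\phi(U)]-\phi(\bar u)$. Together with Step 1, this gives

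$$\mathbb E_Q[g\log g]<x,\qquad \mathbb E_Q[\omega g]<1,\qquad \mathbb E_Q[\omega fg]<\mu-\epsilon-2\eta$$

for some $\eta>0$. Restrict $g$ to $\{\omega\le M\}$ and renormalize it. For large $M$, the three strict inequalities persist by dominated convergence. We keep the name $g$.

*Step 3: restoring the mean.* Let $H_j=\{j<\omega\le j+1,\ f\le\eta\}$. By (H), $j^{-1}\log(1/Q(H_j))\to0$ along a subsequence. For $j\ge1$ in this subsequence, let

$$Q'=(1-\beta)\,gQ+\beta\,Q(\cdot\mid H_j),$$

where $\beta\in(0,1)$ is chosen so that $\mathbb E_{Q'}[\omega]=1$. Then $\beta\,\mathbb E_Q[\omega\mid H_j]\le1$, so $\beta\le1/j$ and $P'f<\mu-\epsilon-\eta$. By convexity,

$$\mathrm{KL}(Q'\|Q)\le\mathbb E_Q[g\log g]+j^{-1}\log(1/Q(H_j)).$$

Fix $j$ so that the right side is below $x$. Under $Q'$, both $\omega$ and $\mathrm dQ'/\mathrm dQ$ are bounded, so $I_2(P'\|Q')$ and $v$ are finite. Lemma A.1 gives the claim for all large $n$. ∎

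## A.3 Proofs of Section 4

**Proof of Lemma 4.1.** We have $\nu_\lambda1=1+\rho'(\lambda)/(n\rho(\lambda))$ and $\rho(0)=n/Z$. Integrating gives

$$\big\langle(\nu_\lambda1-1)\,\mathbb 1\{\lambda>u\}\big\rangle=-\rho(u)/n,\qquad\langle\nu_\lambda1\rangle=1-1/Z. \tag{6}$$

This proves (i). Expanding the product and using $n\int_0^\infty\lambda^ke^{-n\lambda}\mathrm d\lambda=k!/n^k$ gives

$$Z=\sum_{S\subseteq[n]}\frac{|S|!}{n^{|S|}}\prod_{i\in S}\omega_i\ge1 .$$

The same expansion shows that $Z\widehat\omega_i$ is a polynomial, which proves (ii). Property (iii) follows from (i) by symmetry. ∎

## A.4 Proofs of Section 5

**Proof of Lemma 5.1.** Write $\mathbf y=(y_1,\dots,y_n)$. Integrating out $\lambda$ gives

$$\mathbb P(R=S\mid\mathbf y)=\frac1{Z(\mathbf y)}\,\frac{|S|!}{n^{|S|}}\prod_{i\in S}\omega_i. \tag{7}$$

*Step 1: an auxiliary process.* Take independent $\mathbf y^0\sim Q^n$, uniform indices $J_1,J_2,\ldots\in[n]$, and points $z_1,z_2,\ldots\sim P$. Obtain $\mathbf y^k$ from $\mathbf y^{k-1}$ by replacing coordinate $J_k$ with $z_k$. Let $R_k=\{J_1,\dots,J_k\}$. Let $K\in[n]$ be the largest $k$ such that $J_1,\dots,J_k$ are distinct.

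For $|S|=k$, the event $\{K\ge k,\ R_k=S\}$ has probability $k!/n^k$. Given this event, $\mathbf y^k$ has density $\prod_{i\in S}\omega_i$ with respect to $Q^n$. Comparing with (7), every measurable $H\ge0$ satisfies

$$\mathbb E[H(\mathbf y,R)]=\mathbb E\left[\sum_{k=0}^K\frac{H(\mathbf y^k,R_k)}{Z(\mathbf y^k)}\right]. \tag{8}$$

Define

$$A=\sum_{k=0}^K\frac1{Z(\mathbf y^k)},\qquad \nu^*=\frac1n\sum_{i\notin R_K}\omega(y_i^0)\,\delta_{y_i^0}.$$

For $k\le K$, we have $R_k\subseteq R_K$, and $\mathbf y^k$ agrees with $\mathbf y^0$ outside $R_k$. Since $\Phi$ is nonincreasing, (8) yields

$$\mathbb E[\Phi(\nu^R)]\le\mathbb E[A\,\Phi(\nu^*)]. \tag{9}$$

*Step 2: moments of $A$.* Let $A_k=\sum_{l=k}^K1/Z(\mathbf y^l)$, with $A_{K+1}=0$. For an integer $j\ge1$,

$$A^j=\sum_{k=0}^K\big(A_k^j-A_{k+1}^j\big)\le j\sum_{k=0}^K\frac{A_k^{j-1}}{Z(\mathbf y^k)} .$$

Let $A_k'$ be the analogue of $A$ for the process started at $\mathbf y^k$ and driven by $(J_l,z_l)_{l>k}$. This process ignores the first $k$ indices when checking for a repetition, so it stops no earlier. Hence $A_k\le A_k'$ on $\{K\ge k\}$.

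Let $g(\mathbf y)$ be the expectation of $A^{j-1}$ when the process starts at $\mathbf y$. Both $\mathbf y^k$ and the event $\{K\ge k\}$ are determined by $\mathbf y^0$ and the first $k$ steps. Conditioning on these, and then applying (8) with $H(\mathbf y,S)=g(\mathbf y)$, gives

$$\mathbb E[A^j]\le j\,\mathbb E\left[\sum_{k=0}^K\frac{g(\mathbf y^k)}{Z(\mathbf y^k)}\right]=j\,\mathbb E_{Q^n}[g]=j\,\mathbb E[A^{j-1}].$$

Therefore $\mathbb E[A^j]\le j!$, whatever the law of the weights.

*Step 3: the law of $K$.* For $k\in[n]$,

$$\mathbb P(K\ge k)=\frac{n!}{(n-k)!\,n^k},\qquad \mathbb P(K=k)=\frac kn\,\mathbb P(K\ge k).$$

Consequently,

$$\mathbb E[K^{2j}]\le2j\sum_kk^{2j-1}\,\mathbb P(K\ge k)=2jn\,\mathbb E[K^{2j-2}].$$

Thus $B=eK/\sqrt n$ satisfies $\mathbb E[B^{2j}]\le(2e^2)^jj!$. Moreover, $n!\le e\sqrt n\,(n/e)^n$ implies

$$\mathbb P(K=k)=\frac kn\,\frac{n!\,e^n}{n^n}\,\mathbb P(N=n-k)\le\frac{ek}{\sqrt n}\,\mathbb P(N=n-k).$$

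Given $K=k$, the measure $\nu^*$ has the law of $\Pi$ given $N=n-k$. Hence

$$\mathbb E\big[\Phi(\nu^*)^{m'}/B\big]\le\mathbb E\big[\Phi(\Pi)^{m'}\big]. \tag{10}$$

*Step 4: conclusion.* Apply Hölder's inequality to $AB^{1/m'}\cdot\Phi(\nu^*)B^{-1/m'}$. With (9) and (10), this gives

$$\mathbb E[\Phi(\nu^R)]^{m'}\le\mathbb E[A^mB^{m-1}]^{1/(m-1)}\;\mathbb E\big[\Phi(\Pi)^{m'}\big].$$

By the AM–GM inequality, $(2m)!\le2m^{2m}$ and $(m-1)!\le(m/2)^{m-1}$. The Cauchy–Schwarz inequality then gives

$$\mathbb E[A^mB^{m-1}]\le\sqrt{(2m)!\,(2e^2)^{m-1}(m-1)!}\le\sqrt2\,m\,(e\,m^{3/2})^{m-1}.$$

Finally, $\sqrt2\,m\le2^{3(m-1)/2}$ for $m\ge2$. ∎

In the rest of this subsection, let

$$F(\nu)=\sup_{f\in\mathcal F}(Pf-\nu f),\qquad \Psi(t)=\sup_{f\in\mathcal F}\mathbb E_Q[\psi(t\omega f)].$$

The function $F$ is convex and nonincreasing, and $|F(\nu)|\le1+\nu1$.

**Lemma A.2.** *For every $t>0$, $\ \log\mathbb E[e^{ntF(\Pi)}]\le nt\,\mathfrak C_n(\mathcal F)+n\Psi(t)$.*

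*Proof.* By monotone convergence, we may assume that $\mathcal F$ is finite. Write $\Pi=\Pi_1+\dots+\Pi_M$, where the pieces are i.i.d. and each has a $\mathrm{Poisson}(n/M)$ number of points. Let $\mathbb E_j$ denote expectation given $\Pi_1,\dots,\Pi_j$. Let $f_j$ attain $F(\Pi-\Pi_j)$, with ties broken in a fixed order. Then

$$0\le F(\Pi-\Pi_j)-F(\Pi)\le\Pi_jf_j .$$

Put $V_j=\mathbb E_j[F(\Pi-\Pi_j)-F(\Pi)]$. Since $\mathbb E_j[F(\Pi-\Pi_j)]$ does not depend on $\Pi_j$, the $j$-th martingale difference of $F(\Pi)$ is $\mathbb E_{j-1}[V_j]-V_j$. We have

$$\log\mathbb E_{j-1}\big[e^{nt(\mathbb E_{j-1}[V_j]-V_j)}\big]\le\mathbb E_{j-1}[\psi(ntV_j)]\le\mathbb E_{j-1}[\psi(nt\,\Pi_jf_j)]\le\max_{f\in\mathcal F}\mathbb E[\psi(nt\,\Pi_1f)].$$

The first inequality uses $\log z\le z-1$. The second uses the convexity and monotonicity of $\psi$ on $[0,\infty)$. The third holds because $f_j$ depends only on the other pieces.

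With $u_f=n\,\mathbb E_Q[1-e^{-t\omega f}]\in[0,n]$, the compound Poisson formula gives

$$\mathbb E[\psi(nt\,\Pi_1f)]=e^{-u_f/M}-1+\frac{nt\,Pf}M\le\frac nM\,\mathbb E_Q[\psi(t\omega f)]+\frac{n^2}{2M^2}.$$

Combine the $M$ conditional bounds and let $M\to\infty$. ∎

**Proof of Theorem 5.1.** Let $D=\langle F(\nu_\lambda)\rangle$. Monotonicity and convexity of $F$ give

$$F(\widehat P)\le D\le\mathbb E[F(\nu^R)\mid\mathbf y].$$

We bound $D$, since this is also needed in Section A.5. Apply Jensen's inequality, Lemma 5.1 with $\Phi=e^{ntF/m'}$, and Lemma A.2:

$$m'\log\mathbb E\big[e^{ntD/m'}\big]\le1+\tfrac32\log(2m)+nt\,\mathfrak C_n(\mathcal F)+n\Psi(t).$$

By Markov's inequality, with probability at least $1-\delta$,

$$ntD\le nt\,\mathfrak C_n(\mathcal F)+n\Psi(t)+m'\ell+1+\tfrac32\log(2m).$$

Take $m=\lceil\ell\rceil+1$. Then $m'\ell\le\ell+1$ and $2m\le2\ell+4$, so the last three terms sum to at most $L_\delta$. Let $t$ run through a deterministic sequence approaching the infimum that defines $r_{\mathcal F}(L_\delta/n)$. By continuity of probability,

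$$\mathbb P\big(D\le\mathfrak C_n(\mathcal F)+r_{\mathcal F}(L_\delta/n)\big)\ge1-\delta. \tag{11}$$

This proves (3). Inequality (4) follows from $\mathbb E[\Pi f]=Pf$ and Lemma 2.1. The opposite deviations follow from $\widehat Pf-Pf=P(1-f)-\widehat P(1-f)$. ∎

**Proof of Corollary 5.1.** By right-continuity, it suffices to consider rational $\tau$. The process $\tau\mapsto(\Pi-P)(g\le\tau)$ has independent centered increments and variance at most $I_2/n$. Doob's $L^2$ inequality gives $\mathfrak C_n\le2\sqrt{I_2/n}$ for the indicators of $\{g\le\tau\}$. The same holds for their complements, by reversing the order of $\tau$. Apply (3) and Lemma 2.1 to both classes. ∎

## A.5 Proofs of Section 6

**Proof of Theorem 6.1.** Let $\widetilde\nu_\lambda=\frac1n\sum_i\omega_i(1+\lambda\omega_i)^{-2}\delta_{y_i}$, so that $\widetilde\nu_\lambda\le\nu_\lambda$. Let $\bar f=\frac1n\sum_if(y_i)$.

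*Step 1: the gradient formula.* Since $\nabla_\theta\omega_i=\omega_is(y_i)$,

$$\Sigma(\lambda):=\nabla_\theta\log W(\lambda)=\sum_i\frac{\lambda\omega_i}{1+\lambda\omega_i}s(y_i)=n\int_0^\lambda\widetilde\nu_us\,\mathrm du .$$

Differentiate $\widehat\mu=\langle\nu_\lambda f\rangle+\bar f/Z$ and apply Fubini's theorem:

$$\nabla_\theta\widehat\mu=\langle\widetilde\nu_\lambda(fs)\rangle+\mathrm{Cov}_\rho(\nu_\lambda f,\Sigma)-\frac{\bar f}Z\langle\Sigma\rangle=\langle\widetilde\nu_\lambda(fs)\rangle-n\int_0^\infty\Gamma_f(u)\,\widetilde\nu_us\,\mathrm du,$$

where

$$\Gamma_f(u)=-\mathrm{Cov}_\rho\big(\nu_\lambda f,\mathbb 1\{\lambda>u\}\big)+\frac{\bar f}Z\,\langle\mathbb 1\{\lambda>u\}\rangle .$$

The quantity $\Gamma_f$ is linear in $f$. It is nonnegative for $f\ge0$ by Chebyshev's association inequality, because $\nu_\lambda f$ is nonincreasing in $\lambda$. Hence $0\le\Gamma_f\le\Gamma_1$. By (6), $\Gamma_1=\rho/n$. Setting $b=\Gamma_f/\Gamma_1$ proves (5). The deterministic bound follows from $\langle\widetilde\nu_\lambda1\rangle\le1$.

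*Step 2: reduction to a function class.* Assume $G>0$ and $I_\alpha<\infty$, as otherwise the claim is trivial. Put $\varepsilon=I_\alpha^{1/\alpha}(L_\delta/n)^\gamma$. Consider the $[0,1]$-valued functions

$$h=\frac12+\frac{(f-\beta)\,v^\top s}{2G},\qquad\beta\in[0,1],\quad\|v\|_2\le1 .$$

Let $\mathcal H$ be a countable, uniformly dense subset. Define $F$ and $D$ as in Section A.4 for the class $\mathcal H$. With $\Delta_\lambda=(\nu_\lambda-\widetilde\nu_\lambda)1$, every such $h$ satisfies

$$(P-\widetilde\nu_\lambda)(2h-1)\le2F(\nu_\lambda)+2\Delta_\lambda-1+\widetilde\nu_\lambda1=2F(\nu_\lambda)+\Delta_\lambda+\nu_\lambda1-1 .$$

Take $\beta=b(\lambda)$, average over $\lambda$, and maximize over $v$. Using (5), (6), and $Ps=0$, we get

$$\|\nabla_\theta\widehat\mu-\nabla_\theta\mu\|_2\le G\big(2D+\langle\Delta_\lambda\rangle\big). \tag{12}$$

*Step 3: bounding $D$.* By $\mathbb E[\Pi1]=1$ and convexity in $\beta$,

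$$2\,\mathfrak C_n(\mathcal H)=\mathbb E\max_{\beta\in\{0,1\}}\big\|(P-\Pi)\big((f-\beta)s/G\big)\big\|_2 .$$

Split the integrand at $M=(nI_\alpha)^{1/\alpha}$. Since $f^2+(1-f)^2\le1$, the part on $\{\omega\le M\}$ contributes at most

$$\big(\mathbb E_Q[\omega^2\mathbb 1\{\omega\le M\}]/n\big)^{1/2}\le(M^{2-\alpha}I_\alpha/n)^{1/2}=M/n .$$

The other part contributes at most $2P(\omega>M)\le2M^{1-\alpha}I_\alpha=2M/n$. As $M/n\le\varepsilon$, inequality (11) and Lemma 2.1 give $2D\le(3+2\sqrt2)\varepsilon$ with probability at least $1-\delta$.

*Step 4: the size of $\lambda$.* Let $g_t=t\omega/(1+t\omega)$. The map $t\mapsto t\,Pg_t$ increases continuously from $0$ to $\infty$, so we can fix $t$ with $t\,Pg_t=8L_\delta/n$. Since $g_t\le(t\omega)^{\alpha-1}$, we have $(Pg_t)^\alpha\le I_\alpha(t\,Pg_t)^{\alpha-1}$. Therefore $Pg_t\le\sqrt8\,\varepsilon$.

For $z\ge0$,

$$\sqrt{1+z}=1+\frac z2-\frac{z^2}{2(1+\sqrt{1+z})^2}\le1+\frac z2-\frac{z^2}{8(1+z)} .$$

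Taking $z=t\omega$ gives $\mathbb E[\sqrt{W(t)}]\le e^{-nt\,Pg_t/8}=e^{-L_\delta}$. Hence $W(t)\le e^{-1}$, except with probability at most $e^{1/2-L_\delta}\le\delta$.

The function $\log W$ is concave and vanishes at zero. So, when $W(t)\le e^{-1}$, we have $\rho\le-t\rho'$ on $[t,\infty)$. Integration by parts gives $\langle(\lambda-t)_+\rangle\le t$, that is, $\langle\max\{1,\lambda/t\}\rangle\le2$.

*Step 5: bounding $\langle\Delta_\lambda\rangle$.* We have $\Delta_\lambda=\nu_\lambda g_\lambda\le\max\{1,\lambda/t\}\,\nu_\lambda g_t$. The two factors are monotone in opposite directions. On the event of Step 4, the association inequality gives

$$\langle\Delta_\lambda\rangle\le2\langle\nu_\lambda g_t\rangle\le2\widehat Pg_t .$$

The function $g_t$ is deterministic. By Theorem 5.1, $\widehat Pg_t\le Pg_t+\sqrt2\,\varepsilon\le3\sqrt2\,\varepsilon$ with probability at least $1-\delta$.

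On the intersection of the three events, the right side of (12) is at most $(3+8\sqrt2)G\varepsilon\le15\,G\varepsilon$. ∎
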